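# Predicate Erosion with Random Tubes: Near-Minimax Signal Temporal Logic Guarantees for Contracting Stochastic Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study chance constraints on bounded-horizon, negation-free signal temporal logic (STL) formulas, for Itô systems with bounded diffusion and a contraction bound in a state-independent metric. Existing guarantees erode all predicates by a deterministic tube that the trajectory must never leave. We show that this can be conservative by an unbounded factor, whichever tube is used. We replace it by a random tube whose radius is one explicit scalar diffusion. Under a coupling, this tube contains the entire trajectory almost surely, even if the noise is state dependent and degenerate. Among certificates that use only the contraction and noise bounds and the distances from the plan to the predicate boundaries, the resulting one is optimal up to an additive margin of 24 standard deviations of a scalar linear system. This constant does not depend on the formula, the horizon, the risk level or the dimension. We also derive an explicit deterministic erosion that trades dwell time against spatial margin.

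**Index Terms:** Signal temporal logic, chance constraints, contraction theory, stochastic domination, motion planning.

## I. Introduction

A robot that follows a plan under random disturbances needs a margin between the plan and the boundaries of its task. When the task is written in *signal temporal logic* (STL) [1], the required margin depends on the temporal operators. One large deviation can cause a collision. A goal in which the plan dwells for several seconds is missed only if the deviation stays large during the whole visit.

For discrete-time linear systems, margins can be obtained by allocating risk over the formula [2] or from probabilistic tubes [3]. For continuous-time nonlinear systems, Ma, Liu, Chou and Chen [4] erode each predicate by a *probabilistic reachable tube* (PRT), a deterministic tube that contains the whole deviation with probability $1-\delta$. They prove that a plan satisfying the eroded formula meets the chance constraint. They also supply a PRT whose radius has order $\sqrt{n+\log(T/\delta)}$ in dimension $n$ and over a horizon $T$, building on [5]–[7]. This order is right for a tube. However, a PRT counts every exit as a failure, so it cannot exploit the fact that exits are short.

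A pathwise comparison with a known process retains this information. Pham, Mallein and Slotine [8] give such a comparison with an Ornstein–Uhlenbeck process when the noise is constant and isotropic. Their coupling requires equal radial volatilities in the two systems. In the setting of [4] this fails even for additive noise, once the metric is anisotropic. Hajek [9] allows unequal volatilities, but his comparison concerns means of convex functionals, and the indicator of an STL violation is not convex.

In this paper we prove a pathwise comparison under an upper bound on the noise covariance alone. Under Assumptions 1 and 2 below, our contributions are the following.

- We construct a **random tube** that dominates the deviation at all times almost surely (Theorem 1). Its radius is a reflected radial Ornstein–Uhlenbeck process plus 20 standard deviations, with no multiplicative loss.
- We prove a **matching lower bound** (Theorem 2). For every bounded-horizon negation-free formula, the two results determine the worst-case risk over systems and predicates with given margins, up to a shift of the margins by 24 standard deviations (Theorem 3).
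- We give an explicit **dwell-time erosion** (Theorem 4 and Corollary 1). Without dwelling, its radius is smaller than that of [4, Theorem 3]. For a constant rate $c<0$ and a constant noise bound, dwelling for a time $\tau$ divides the logarithmic term by about $1+|c|\tau/2$, which no PRT can do.

Section II formulates the problem, and Section III extends predicate erosion to random tubes. Section IV constructs the tube and proves its near-optimality. Section V develops dwell-time erosion, and Section VI compares it with deterministic tubes.

*Notations.* We write $\|y\|_M=\sqrt{y^{\mathsf T}My}$ and $z_+=\max\{z,0\}$, and $\Phi$ is the standard normal distribution function. The space $\mathcal W$ consists of the continuous real paths on $[0,1]$ that start at $0$, and $\gamma$ is the Wiener measure on it. The largest rise of $w\in\mathcal W$ is
$$\mathrm{up}(w)=\max_{0\le s\le s'\le1}(w_{s'}-w_s).$$
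This functional is continuous and subadditive. Standard facts of stochastic calculus are taken from [10].

## II. Problem Formulation

### A. Dynamic Model

We absorb the feedforward input and the tracking controller into the drift. On $[0,T]$, the closed-loop system and its nominal trajectory satisfy
$$dX_t=f_t(X_t)\,dt+g_t(X_t)\,dW_t,\qquad \dot x_t=f_t(x_t),\qquad X_0=x_0\in\mathbb R^n. \tag{1}$$
We assume that a continuous solution exists, and put $e_t=X_t-x_t$. Fix a continuously differentiable metric $M_t\succ0$ and continuous functions $\bar\sigma_t>0$ and $c_t\in\mathbb R$.

**Assumption 1.** For all $t$ and $y$, $\;M_t^{1/2}g_t(y)g_t(y)^{\mathsf T}M_t^{1/2}\preceq\bar\sigma_t^2I_n$.

**Assumption 2.** For all $t$ and $e$,
$$e^{\mathsf T}\dot M_te+2e^{\mathsf T}M_t\big(f_t(x_t+e)-f_t(x_t)\big)\le2c_t\|e\|_{M_t}^2 .$$

We call such a system *admissible*. The bound $g_tg_t^{\mathsf T}\preceq\sigma^2I_n$ of [4] gives Assumption 1 with $\bar\sigma_t=\sqrt{\|M_t\|}\,\sigma$. Assumption 2 is weaker than the contraction assumption of [4], since it compares states only with the nominal trajectory and permits either sign of $c_t$. Following [4], we set
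$$\psi_t=\int_0^tc_\tau\,d\tau,\qquad \Psi_t=\int_0^t\bar\sigma_\tau^2e^{-2\psi_\tau}d\tau .$$

### B. STL Formulas and Margins

Let $\varphi$ be built from predicates $\pi^i$ with the operators $\wedge,\vee,\square_I,\lozenge_I,\mathsf U_I$, under the usual Boolean semantics [4, Definition 1]. The intervals $I$ are compact and the horizon of $\varphi$ is at most $T$. The predicate $\pi^i$ holds at time $t$ when the state lies in $\mathcal C^i_t$, where $\{(t,y):y\in\mathcal C_t^i\}$ is closed. We write $X\models\varphi$ for satisfaction at time $0$.

**Definition 1 (Margins).** The margin of $\pi^i$ is
$$d_t^i=\sup\{r\ge0:\ x_t+y\in\mathcal C^i_t\text{ whenever }\|y\|_{M_t}\le r\},$$
with $\sup\emptyset=-\infty$. For a continuous scalar signal $\rho$, we write $\rho\models\varphi_d$ if $\varphi$ holds after each $\pi^i$ is replaced by the predicate $\rho_t\le d^i_t$.

For $\rho\ge0$, the relation $\rho\models\varphi_d$ says exactly that $x$ satisfies the formula eroded by the tube of radius $\rho$. The margins are upper semicontinuous. By induction on the formula, all satisfaction sets below are closed in the uniform topology, and hence measurable.

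### C. Certification Problem

An erosion certificate depends on the system through $(n,c,\bar\sigma,M)$ and on the predicates through $d$. Let $\mathcal R^\star(\varphi,d)$ be the supremum of $\mathbb P(X\not\models\varphi)$ over all admissible systems with nominal trajectory $x$ and all predicates with margins $d$. No sound certificate based on these data can report a smaller risk.

**Problem 1.** Find one scalar process that determines $\mathcal R^\star(\varphi,d)$ for every formula, up to a shift of the margins that is uniform in the formula, the horizon, the risk level and the dimension.

## III. Predicate Erosion with Random Tubes

**Definition 2 (Random tube).** A continuous scalar process $\rho$ is a *random tube* for (1) if copies of $X$ and $\rho$ can be defined on one probability space so that, almost surely, $\|e_t\|_{M_t}\le\rho_t$ for all $t\in[0,T]$.

The coupling need not be adapted, because only the law of $\rho$ enters the certificate.

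**Proposition 1 (Formula erosion).** If $\rho$ is a random tube, then
$$\mathbb P(X\not\models\varphi)\le\mathbb P(\rho\not\models\varphi_d).$$

*Proof.* Under the coupling, $\rho_t\le d_t^i$ implies $X_t\in\mathcal C_t^i$. Each of the five operators is monotone in the sets of times at which its arguments hold. The induction of [4, Theorem 1], applied to each sample path, therefore shows that $\rho\models\varphi_d$ implies $X\models\varphi$. ∎

The chance constraint in a planning problem may thus be replaced by $\mathbb P(\rho\not\models\varphi_d)\le\delta$. If $\rho$ has a known law, this is a condition on the margins of the nominal trajectory alone.

## IV. A Tight Random Tube

### A. The Reference Process

Choose any $v_0>0$, and define a variance and a clock by
$$v_t=e^{2\psi_t}(v_0+\Psi_t),\qquad \theta_t=\log(1+\Psi_t/v_0).$$
Thus $v_t$ is the variance of the scalar system $dz=c_tz\,dt+\bar\sigma_t\,dB$ with initial variance $v_0$. For constant $c<0$ and $\bar\sigma$, the choice $v_0=\bar\sigma^2/(2|c|)$ gives $v_t\equiv v_0$ and $\theta_t=2|c|t$.

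Define a drift and a floor by
$$b(r)=\frac{n-1}{2r}-\frac r2,\qquad \ell_s=\sqrt{n-(n-1)e^{-s}} .$$
They satisfy
$$b'\le-\tfrac12,\qquad \ell_s\ge\ell_0=1,\qquad \dot\ell_s=b(\ell_s)+\frac1{2\ell_s}. \tag{2}$$
For a continuous path $w$ with $w_0=0$, let $\Gamma(w)$ solve the reflected equation
$$\Gamma_s=1+\int_0^sb(\Gamma_u)\,du+w_s+L_s\ \ge\ \ell_s .$$
Here $L$ is continuous and nondecreasing, starts at $0$, and grows only when $\Gamma_s=\ell_s$. Since $b$ is Lipschitz on $[1,\infty)$, the solution exists, is unique, and is continuous in $w$. The *reference process* is $Z=\Gamma(B)$, where $B$ is a standard Brownian motion. Its law depends only on $n$.

### B. Reduction to One Dimension

Call a continuous path $R$ a *subsolution driven by* $w$ if
$$R_{s'}-R_s\le\int_s^{s'}b(R_u)\,du+w_{s'}-w_s$$
whenever $R>\ell$ on $(s,s')$. Call it a *supersolution* if $R\ge\ell$ and the reverse inequality holds for all $s\le s'$. The path $\Gamma(w)$ is both. By (2), $\ell$ is a supersolution driven by $0$.

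**Lemma 1.** Let $R$ be a subsolution driven by $w$, let $R'$ be a supersolution driven by $w'$, and put $U=w-w'$. If $U_{s_1}-U_s\le K$ for all $s\in[s_0,s_1]$, then
$$(R_{s_1}-R'_{s_1})_+\le e^{-(s_1-s_0)/2}(R_{s_0}-R'_{s_0})_++K .$$

*Proof.* Put $D=R-R'$. Since $K\ge0$, we may suppose $D_{s_1}>0$. Let $s_*$ be the last zero of $D$ in $[s_0,s_1]$, or $s_0$ if there is none. Set $E_s=D_s+U_{s_1}-U_s-K$, so that $E\le D$. By (2), for $s_*\le s\le s'\le s_1$,
$$E_{s'}-E_s\le-\tfrac12\int_s^{s'}D_u\,du\le-\tfrac12\int_s^{s'}E_u\,du .$$
Hence $e^{s/2}E_s$ is nonincreasing, and $D_{s_1}-K\le e^{-(s_1-s_*)/2}D_{s_*}$. Either $D_{s_*}=0$ or $s_*=s_0$. ∎

**Lemma 2.** For an admissible system, define $R_{\theta_t}=\|e_t\|_{M_t}/\sqrt{v_t}$. There is a continuous martingale $N$, with $N_0=0$ and $d\langle N\rangle_s\le ds$, such that $R\le\Gamma(N)$ on $[0,\theta_T]$ almost surely.

*Proof.* Put $G=M_t^{1/2}g_t(X_t)/\bar\sigma_t$. Let $\hat e$ be the unit vector along $M_t^{1/2}e_t$, or a fixed unit vector if $e_t=0$, and put $a=\|G^{\mathsf T}\hat e\|$. Assumption 1 gives $a\le1$ and $\operatorname{tr}GG^{\mathsf T}\le n-1+a^2$.

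Set $Y_u=e^{-2\psi_t}\|e_t\|^2_{M_t}$ at $u=\Psi_t$. By Itô's formula and Assumption 2, there is a continuous martingale $\xi$ with
$$dY=A\,du+2\sqrt Y\,d\xi,\qquad d\langle\xi\rangle=a^2du,\qquad A\le n-1+a^2. \tag{3}$$
In the clock $ds=du/(u+v_0)$, the process $V=Y/(u+v_0)=R^2$ then satisfies
$$dV=(A-V)\,ds+2\sqrt V\,d\tilde\xi,\qquad d\langle\tilde\xi\rangle=a^2ds. \tag{4}$$

Let $F(V)=\sqrt V$ for $V\ge1$, and $F(V)=(3+6V-V^2)/8$ for $V\le1$. Then $F\in C^2$ and $0\le2\sqrt VF'(V)\le1$, so $N=\int2\sqrt VF'(V)\,d\tilde\xi$ has $d\langle N\rangle\le ds$. Where $R\ge1$, the drift of $F(V)=R$ is
$$\frac{A-a^2}{2R}-\frac R2\le b(R).$$
Thus $R$ is a subsolution driven by $N$. Since $R_0=0$, Lemma 1 with $K=0$ gives the claim. ∎

### C. A Comparison on One Unit of Time

Let $\mathcal M$ be the set of laws on $\mathcal W$ of continuous martingales with $d\langle N\rangle\le ds$. Such a martingale is a Brownian motion run for at most one unit of time. By Lévy's identity, $\mathrm{up}(B)$ has the law of $\max_{[0,1]}|B|$. Hence
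$$\mu(\mathrm{up}>h)\le4\Phi(-h)\qquad(\mu\in\mathcal M,\ h\ge0). \tag{5}$$
In particular, the set $\mathcal D=\{w:\mathrm{up}(-w)\le1\}$ of paths without a large fall satisfies
$$\mu(\mathcal D)\ge1-4\Phi(-1)>\tfrac13\qquad(\mu\in\mathcal M). \tag{6}$$

We use three published results.

1. *Gaussian isoperimetry* [11]. Let $\mathcal H$ consist of the absolutely continuous $\phi\in\mathcal W$ with $\int_0^1\dot\phi^2\le1$. If $\mathcal A$ is closed and $\gamma(\mathcal A)\ge\Phi(z)$, then $\gamma(\mathcal A+k\mathcal H)\ge\Phi(z+k)$ for $k\ge0$.
2. *The FKG inequality* [12]. Two Borel subsets of $\mathcal W$ that are stable under the addition of nondecreasing paths are nonnegatively correlated under $\gamma$.
3. *Strassen's theorem* [13]. Consider a Polish space with a closed partial order. If $\mathbb P(R\in\mathcal U)\le\mathbb P(R'\in\mathcal U)$ for all increasing Borel sets $\mathcal U$, then $R$ and $R'$ have a coupling with $R\le R'$ almost surely.

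For compact $\mathcal A\subset\mathcal W$, define
$$\mathcal A^{(K)}=\{w':\ \mathrm{up}(w-w')\le K\text{ for some }w\in\mathcal A\}.$$
This set is closed and is stable under the addition of nondecreasing paths.

**Lemma 3.** Let $\mu\in\mathcal M$ and $h\ge0$, and let $\mathcal A\subset\{\mathrm{up}>h\}$ be compact. Then
$$\gamma(\mathcal A^{(5)})\ge\tfrac14e^{4h-8}\mu(\mathcal A).$$

*Proof.* Suppose $\mu(\mathcal A)>0$, and define $y$ by $\Phi(-y)=\mu(\mathcal A)/4$. By (5), $y\ge h$.

We complete the martingale to a Brownian motion, a device used in [9]. Let $N$ have law $\mu$, with $d\langle N\rangle=a^2ds$. Put $N'=\int\sqrt{1-a^2}\,dB'$ for an independent Brownian motion $B'$. By Lévy's characterization, $N+N'$ has law $\gamma$.

Given $N$, the process $N'$ is a Gaussian martingale whose law lies in $\mathcal M$. If $N\in\mathcal A$ and $N'\in\mathcal D$, then $N+N'\in\mathcal A^{(1)}$. So (6) gives $\gamma(\mathcal A^{(1)})\ge\mu(\mathcal A)/3\ge\Phi(-y)$.

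Every $\phi\in\mathcal H$ has $\mathrm{up}(-\phi)\le1$, and therefore $\mathcal A^{(1)}+4\mathcal H\subset\mathcal A^{(5)}$. Isoperimetry yields
$$\gamma(\mathcal A^{(5)})\ge\Phi(4-y)=\int_{-\infty}^{-y}\Phi'(u)e^{-4u-8}\,du\ge e^{4y-8}\Phi(-y).\qquad∎$$

### D. Construction of the Tube

**Theorem 1 (Random tube).** Under Assumptions 1 and 2, for every $v_0>0$ there is a coupling of $X$ and $Z$ such that, almost surely,
$$\|X_t-x_t\|_{M_t}\le\sqrt{v_t}\,\big(Z_{\theta_t}+20\big)\qquad\text{for all }t\in[0,T].$$

The difficulty is that the noise in (1) may switch off after a large excursion, whereas $Z$ can always fall abruptly. Forbidding such falls everywhere would cost a probability factor exponential in the horizon. We forbid them only shortly after large rises, and we pay for this with the gain in Lemma 3. The auxiliary variables below are in the spirit of product-measure domination in percolation [14].

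*Proof.* Let $N$ be as in Lemma 2, kept constant after $\theta_T$, and fix an integer $J\ge\theta_T$. For $0\le j<J$ we call $[j,j+1]$ *cell* $j$, and we write $w^j=(w_{j+s}-w_j)_{s\in[0,1]}$. Set
$$h_k=4+\frac{k(k-1)}4\quad(k\ge1),\qquad h_\infty=\infty .$$

*Step 1: a marked Brownian motion.* Let $\mathsf Q$ be the law of a sequence $\eta=(\eta_i)_{i\ge1}$ of independent bits with $\mathbb P(\eta_i=1)=2^{-i}/6$. Let $m(\eta)$ be the number of its leading ones. For $k\ge1$,
$$\mathsf Q(m=k)\ge\tfrac{23}{24}\,6^{-k}\,2^{-k(k+1)/2}\ge e^{-0.35k^2-2.2k-0.1}.$$
Consequently,
$$e^{4h_k-8}\,\mathsf Q(m=k)\ge e^{0.65k^2-3.2k+7.9}\ge e^{3.9}>8. \tag{7}$$

Draw independent marks $\eta^0,\dots,\eta^{J-1}$ from $\mathsf Q$. Call cell $j$ *protected* if $\eta^{j-i}_i=1$ for some $1\le i\le j$. Each bit concerns at most one cell. The cells are therefore protected independently, with probabilities $q_j\le1/6$.

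Given the marks, draw independent paths $B^j$. In a protected cell use the law $\gamma_{\mathcal D}=\gamma(\cdot\mid\mathcal D)$, and otherwise use
$$\nu_j=\frac{\gamma-q_j\gamma_{\mathcal D}}{1-q_j}.$$
By (6), $\gamma_{\mathcal D}\le3\gamma$, so $\nu_j$ is a probability measure with $\nu_j\ge\gamma/2$. Unconditionally, the $B^j$ are independent with law $\gamma$, and their concatenation $B$ is a Brownian motion.

The pairs $(B^i,\eta^i)$ with $i<j$ determine whether cell $j$ is protected. Given these pairs, $(B^j,\eta^j)$ has law $\nu\otimes\mathsf Q$, where $\nu$ is $\gamma_{\mathcal D}$ or $\nu_j$ accordingly. In both cases,
$$\nu(\mathcal A^{(5)})\ge\tfrac12\gamma(\mathcal A^{(5)})\qquad\text{for compact }\mathcal A. \tag{8}$$
For $\nu=\gamma_{\mathcal D}$ this follows from the FKG inequality.

*Step 2: covering one cell.* In a given cell, say that a pair $(w',\eta)$ *covers* $w\in\mathcal W$ if both of the following hold:

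- (a) $\mathrm{up}(w)\le h_{m(\eta)+1}$.
- (b) If the cell is protected or $\mathrm{up}(w)>4$, then $\mathrm{up}(w-w')\le5$.

Let $\mu\in\mathcal M$ and let $\mathcal A\subset\mathcal W$ be Borel. Let $\mathcal S$ be a Borel set containing every pair that covers some element of $\mathcal A$. We claim that
$$\mu(\mathcal A)\le(\nu\otimes\mathsf Q)(\mathcal S). \tag{9}$$

Suppose first that some $w\in\mathcal A$ has $\mathrm{up}(w)\le4$. In an unprotected cell, every pair covers $w$. In a protected cell, every pair with $w'\in\mathcal D$ does, by subadditivity. The right side of (9) then equals one.

Otherwise, $\mathcal A$ is the disjoint union over $k\ge1$ of the sets $\mathcal A\cap\{h_k<\mathrm{up}\le h_{k+1}\}$. Choose a compact subset $\mathcal A_k$ of each. The sets $\mathcal A_k^{(5)}\times\{m=k\}$ are disjoint and lie in $\mathcal S$. By (8), Lemma 3 and (7),
$$(\nu\otimes\mathsf Q)(\mathcal S)\ge\sum_k\tfrac18e^{4h_k-8}\,\mathsf Q(m=k)\,\mu(\mathcal A_k)\ge\sum_k\mu(\mathcal A_k).$$
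Inner regularity of $\mu$ proves (9).

*Step 3: covering implies domination.* Let $w,w'$ be paths on $[0,J]$, and suppose that $(w'^j,\eta^j)$ covers $w^j$ in every cell. We show that
$$\Gamma(w)\le\Gamma(w')+20. \tag{10}$$
Put $\Delta=(\Gamma(w)-\Gamma(w'))_+$, so that $\Delta_0=0$. It suffices to prove that $\Delta_j\le14$ implies both $\Delta\le20$ on cell $j$ and $\Delta_{j+1}\le14$.

If $\mathrm{up}(w^j-w'^j)\le5$, Lemma 1 gives $\Delta\le19$ on the cell and $\Delta_{j+1}\le14e^{-1/2}+5<14$.

In the remaining case, (b) shows that cell $j$ is unprotected and that $\mathrm{up}(w^j)\le4$. For $1\le i\le j$ we then have $\eta_i^{j-i}=0$. Hence $m(\eta^{j-i})\le i-1$, and (a) gives $\mathrm{up}(w^{j-i})\le h_i$. Apply Lemma 1 to $\Gamma(w)$ and $\ell$ in each earlier cell. This yields
$$\Gamma(w)_j-\ell_j\le\sum_{i\ge1}e^{-(i-1)/2}h_i=\frac4{1-e^{-1/2}}+\frac{e^{-1/2}}{2(1-e^{-1/2})^3}<16 .$$
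Since $\Gamma(w')\ge\ell$, we have $\Delta\le\Gamma(w)-\ell$. One more application of Lemma 1 gives $\Delta\le20$ on cell $j$ and $\Delta_{j+1}\le16e^{-1/2}+4<14$. This proves (10).

*Step 4: combining the cells.* Let $\mathcal U\subset C[0,\theta_T]$ be a Borel set that is increasing in the pointwise order. Write $y^j=(w'^j,\eta^j)$, and set
$$P_J(w^{<J})=\mathbf 1\{\Gamma(w)\in\mathcal U\},\qquad P'_J(y^{<J})=\mathbf 1\{\Gamma(w')+20\in\mathcal U\},$$
with paths restricted to $[0,\theta_T]$.

Let $\mu_j(\cdot\mid w^{<j})$ be a regular conditional law of $N^j$ given $N^{<j}$. Membership in $\mathcal M$ means that $w_s$ is a square-integrable martingale and $w_s^2-s$ is a supermartingale. These properties are expressed by countably many moment conditions, which hold almost surely under the conditional law. After a change on a null set, all values of $\mu_j$ lie in $\mathcal M$.

Going backward in $j$, obtain $P_j$ by integrating the last argument of $P_{j+1}$ against $\mu_j$. Obtain $P'_j$ in the same way from the kernel $\nu\otimes\mathsf Q$ of Step 1. We claim that $P_j(w^{<j})\le P_j'(y^{<j})$ whenever $y^i$ covers $w^i$ for all $i<j$.

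For $j=J$ this follows from (10). Assume it for $j+1$, and fix covering histories of length $j$. For each $z\in(0,1)$, the sets
$$\mathcal A=\{w:P_{j+1}(w^{<j},w)>z\},\qquad\mathcal S=\{y:P'_{j+1}(y^{<j},y)>z\}$$
satisfy the hypothesis of (9). Integrating (9) over $z$ proves the claim for $j$.

The case $j=0$ and Lemma 2 give
$$\mathbb P(R\in\mathcal U)\le\mathbb P(\Gamma(N)\in\mathcal U)\le\mathbb P(Z+20\in\mathcal U).$$
Strassen's theorem couples $R$ and $Z$ so that $R\le Z+20$. Drawing $X$ from its conditional law given $R$ completes the coupling. ∎

### E. Tightness

To follow $Z$ from below, a system must reproduce its upward excursions and also stay near the floor. We achieve this by removing the radial noise just below the floor while keeping the tangential noise.

**Theorem 2 (Lower bound).** Fix $(n,c,\bar\sigma,M)$, the nominal trajectory $x$, and $v_0,\epsilon>0$. There is an admissible system with affine drift and globally Lipschitz diffusion, and a copy of $Z$, such that with probability at least $1-\epsilon$,
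$$\|X_t-x_t\|_{M_t}\ge\sqrt{v_t}\,\big(Z_{\theta_t}-4\big)\qquad\text{for all }t\in[0,T].$$

*Proof.* We specify the system in the coordinates $\zeta=M_t^{1/2}(X-x_t)$. Write $s=\theta_t$ and
$$R=\|\zeta\|/\sqrt{v_t},\qquad S=R-\ell_s+3,\qquad a=\min\{1,\sqrt S\}.$$
With an $n$-dimensional Brownian motion $W$, consider
$$d\zeta=c_t\zeta\,dt+\bar\sigma_tG\,dW,\qquad G=I_n-(1-a)\frac{\zeta\zeta^{\mathsf T}}{\|\zeta\|^2},\qquad\zeta_0=0,$$
where $G=I_n$ if $a=1$. The coefficient $G$ is locally Lipschitz in $\zeta$ on the open set $\mathcal O$ of points $(t,\zeta)$ at which either $S>1$, or $S>0$ and $\zeta\ne0$. Until the solution leaves $\mathcal O$, the computation in Lemma 2 holds with equality. For $n\ge2$ it gives
$$dR=b(R)\,ds+a\,dB,\qquad dS=\beta\,ds+a\,dB,\qquad\beta=b(R)-\dot\ell_s,$$
with a Brownian motion $B$. For $n=1$ we have $S\ge2$, the system is linear, and both equations gain a nondecreasing local-time term.

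If $S\le1$, then $R\le\ell_s-2$, so (2) gives
$$\beta\ge1-\frac1{2\ell_s}\ge\frac12. \tag{11}$$

We first check that the solution stays in $\mathcal O$ when $n\ge2$. While $\ell_s<2$ the system is linear, so $R>0$ at a small positive time. Bounded diffusion and linear drift keep $R$ and $S$ pathwise bounded above. The drift of $\log R$ is
$$\frac{n-1-a^2}{2R^2}-\frac12\ge-\frac12 .$$
The drift of $\log S$ equals $(\beta-\frac12)/S\ge0$ when $S\le1$, and is pathwise bounded below when $S>1$. The local martingale parts of both logarithms are therefore pathwise bounded above, so they converge at any finite exit time. It follows that neither logarithm tends to $-\infty$, and no exit occurs.

Next, put $y=2\sqrt S$ for $S\le1$ and $y=S+1$ for $S\ge1$. Itô's formula gives $dy=\tilde\beta\,ds+dB$. Here $\tilde\beta=\beta$ for $S\ge1$, and $\tilde\beta=(\beta-\frac14)/\sqrt S>0$ for $S<1$, by (11).

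Let $Z=\Gamma(B)$ and $z=Z-\ell$. Whenever $z>y$, the reflection is inactive, and $z$ has drift $b(Z)-\dot\ell\le0$. If $S<1$, this drift is less than $\tilde\beta$. If $S\ge1$, then $z>y$ means $Z>R+4$, and the drift is again at most $\tilde\beta$. The local-time term for $n=1$ only increases $y$. Thus $z-y$ is nonincreasing while it is positive. Since $z_0=0<y_0$, we obtain $z\le y\le S+1$, that is, $Z\le R+4$.

Finally, choose a compact subset of $\mathcal O$ that contains the graph of $\zeta$ with probability at least $1-\epsilon$. Multiply $G$ by a smooth cutoff with values in $[0,1]$, compactly supported in $\mathcal O$ and equal to one near that subset. The new diffusion is globally Lipschitz and satisfies Assumption 1, and the drift satisfies Assumption 2 with equality. By pathwise uniqueness, the two solutions agree with probability at least $1-\epsilon$. ∎

**Remark 1.** This system has contraction rate $c_t$ between any two trajectories. When $c_t<0$, $M_t$ is a multiple of the identity and $\bar\sigma_t=\sqrt{\|M_t\|}\,\sigma$, it also satisfies the assumptions of [4].

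We can now answer Problem 1. For $C\in\mathbb R$, define
$$\mathcal R_C(\varphi,d)=\mathbb P\Big(\big(\sqrt{v_t}\,(Z_{\theta_t}+C)\big)_{t\le T}\not\models\varphi_d\Big).$$

**Theorem 3 (Near-minimax STL erosion).** For every formula as in Section II-B, all margins $d$, and every $v_0>0$,
$$\mathcal R_{-4}(\varphi,d)\le\mathcal R^\star(\varphi,d)\le\mathcal R_{20}(\varphi,d).$$
In particular, $\mathcal R_{20}(\varphi,d)\le\delta$ implies $\mathbb P(X\models\varphi)\ge1-\delta$ under Assumptions 1 and 2. Conversely, if any sound certificate based only on $(n,c,\bar\sigma,M,\varphi,d)$ guarantees risk $\delta$, then $\mathcal R_{20}(\varphi,d+24\sqrt v)\le\delta$.

*Proof.* Theorem 1 and Proposition 1 give the upper bound.

For the lower bound, take the predicates $\mathcal C^i_t=\{y:\|y-x_t\|_{M_t}\le d^i_t\}$. They have closed graphs and margins $d$. With these predicates, $X\models\varphi$ holds exactly when $(\|e_t\|_{M_t})_{t\le T}\models\varphi_d$. The system of Theorem 2 therefore violates $\varphi$ with probability at least $\mathcal R_{-4}(\varphi,d)-\epsilon$, and $\epsilon$ is arbitrary.

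The last statement follows from $\mathcal R_{20}(\varphi,d+24\sqrt v)=\mathcal R_{-4}(\varphi,d)$. ∎

**Remark 2.** In general, no admissible system dominates all the others exactly. Take $n=1$, $c=0$ and $M=\bar\sigma=1$. Brownian motion stopped at $\pm r$ is admissible for every $r>0$. A random tube valid for all these systems must therefore have $\mathbb E\rho_T^2\ge\mathbb E\max_{t\le T}B_t^2>T$. By (3), every admissible system has $\mathbb Ee_T^2\le T$.

## V. Motion Planning with Dwell-Time Erosion

Theorem 3 requires the evaluation of a probability for a scalar process, and its constant is not optimized. We now give a deterministic rule with small constants, whose output is again an STL formula.

Let $N_T=T/\Delta t$ be an integer, and let $\bar t$ be the smallest positive multiple of $\Delta t$ that is at least $t$. The *intrinsic length* of $[t,t']\subset[0,T]$ is $\log\max\{1,\Psi_{t'}/\Psi_{\bar t}\}$. For $\lambda\ge\sqrt n$, put
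$$\Lambda(\lambda)=\frac12\Big(\lambda^2-n-n\log\frac{\lambda^2}n\Big),\qquad\kappa(\lambda)=\frac{(\lambda^2-n)^2}{8\lambda^2}.$$
Both functions increase from $0$ to $\infty$.

**Theorem 4 (Large deviations are brief).** Let Assumptions 1 and 2 hold, and fix $\delta\in(0,1)$ and $\omega\ge0$. Let $\lambda_\omega$ solve $\Lambda(\lambda)+\omega\kappa(\lambda)=\log(N_T/\delta)$. With probability at least $1-\delta$, every closed interval of intrinsic length at least $\omega$ contains a time $t$ at which
$$\|e_t\|_{M_t}\le\lambda_\omega\,e^{\psi_t}\sqrt{\Psi_{\bar t}}. \tag{12}$$
For $\omega=0$, this means that (12) holds at all times. Moreover,
$$\lambda_\omega\le\sqrt n+\sqrt{\frac{2\log(N_T/\delta)}{1+\omega/4}}. \tag{13}$$

*Proof.* Write $\lambda=\lambda_\omega$ and $\alpha=1-n/\lambda^2$. Fix $1\le k\le N_T$, and put $u_k=\Psi_{k\Delta t}$ and $D_u=(1-\alpha)u_k+\alpha u$. With $Y$ as in (3), consider the Gaussian mixture process of Robbins and Siegmund [15],
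$$H_u=(u_k/D_u)^{n/2}\exp\big(\alpha Y_u/(2D_u)\big).$$
Its drift is
$$H_u\Big(\frac{\alpha(A-n)}{2D_u}+\frac{\alpha^2Y_u(a^2-1)}{2D_u^2}\Big)\le0,$$
so $H$ is a nonnegative supermartingale. We have $H_u\ge e^{\alpha Y_u/(2u_k)}$ for $u\le u_k$, and $H_0e^{-\alpha\lambda^2/2}=e^{-\Lambda(\lambda)}$. The maximal inequality and the bound $\mathbb EH_{u_k}\le H_0$ give
$$\mathbb P\Big(\max_{u\le u_k}Y_u\ge\lambda^2u_k\Big)\le e^{-\Lambda(\lambda)},\qquad\mathbb E\,e^{\alpha(Y_{u_k}/u_k-\lambda^2)/2}\le e^{-\Lambda(\lambda)}. \tag{14}$$
Summing the first bound over $k$ proves the case $\omega=0$.

Let $\omega>0$. Suppose that (12) fails throughout an interval $[t,t']$ of intrinsic length at least $\omega$, with $\bar t=k\Delta t$. Then $V=Y_u/u$ exceeds $\lambda^2$ for all $u\in[u_k,e^\omega u_k]$.

In the clock $s=\log(u/u_k)$, this process satisfies (4). While $V\ge\lambda^2$, the drift of $e^{\alpha V/4}$, divided by $e^{\alpha V/4}$, is at most
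$$\frac\alpha4\Big(n-\big(1-\tfrac\alpha2\big)V\Big)\le-\frac{\alpha^2\lambda^2}8=-\kappa(\lambda).$$
Hence $e^{\kappa(\lambda)s+\alpha V/4}$, stopped when $V\le\lambda^2$, is a supermartingale. Given the past at $u_k$, the probability that $V$ stays above $\lambda^2$ until $s=\omega$ is at most
$$e^{-\omega\kappa(\lambda)}e^{\alpha(V_0-\lambda^2)/4}\,\mathbf 1\{V_0>\lambda^2\}\le e^{-\omega\kappa(\lambda)}e^{\alpha(V_0-\lambda^2)/2},$$
where $V_0=Y_{u_k}/u_k$. By (14), the expectation is at most $\delta/N_T$. Summing over $k$ proves the claim.

Finally, $\log z\le z-1$ gives $\Lambda(\lambda)\ge\frac12(\lambda-\sqrt n)^2$, and directly $\kappa(\lambda)\ge\frac18(\lambda-\sqrt n)^2$. These bounds imply (13). ∎

**Corollary 1 (Dwell-time surrogate).** Let Assumptions 1 and 2 hold with constant $c<0$ and $\bar\sigma$, and put $\varsigma=\bar\sigma/\sqrt{2|c|}$. For $\tau\ge0$, define
$$r_t(\tau)=\varsigma\sqrt{e^{2|c|\Delta t}-e^{2ct}}\;\lambda_{2|c|(\tau-\Delta t)_+}.$$
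Construct $\tilde\varphi$ from $\varphi$ as follows.

1. Replace any chosen subformulas $\lozenge_{[t_1,t_2]}\pi$ by $\lozenge_{[t_1,t_2-\tau]}\square_{[0,\tau]}\tilde\pi$. Here $0\le\tau\le t_2-t_1$ may depend on the subformula, and $\tilde\pi$ is $\pi$ eroded by $r_t(\tau)$.
2. Erode all other occurrences of predicates by $r_t(0)$.

If $p$ distinct values of $\tau$ occur in these two steps, compute each radius with $\delta/p$ in place of $\delta$. Then $x\models\tilde\varphi$ implies $\mathbb P(X\models\varphi)\ge1-\delta$.

*Proof.* Here $\Psi_t=\varsigma^2(e^{2|c|t}-1)$ and $\bar t\le t+\Delta t$. An interval of duration $\tau$ thus has intrinsic length at least $\omega=2|c|(\tau-\Delta t)_+$, and the radius in (12) is at most $r_t(\tau)$. With probability at least $1-\delta$, the conclusion of Theorem 4 holds for all $p$ values. On that event, each interval of duration $\tau$ on which $x$ satisfies $\tilde\pi$ contains a time at which $X$ satisfies $\pi$. Monotonicity of the operators completes the proof. ∎

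## VI. Comparison with Deterministic Tubes

*a) Without dwelling.* For $c_t<0$ and $\varepsilon\in(0,1)$, the radius in [4, Theorem 3] and [7, Theorem 3] is
$$\Big(\sqrt{e^{2\psi_t}\Psi_t}+\sqrt{\Psi_t^{\Delta t}}\Big)\sqrt{\frac{-n\log(1-\varepsilon^2)+2\log(2N_T/\delta)}{\varepsilon^2}} . \tag{15}$$
As in the proof given there, we take $\Psi_t^{\Delta t}$ to be the increment of $\Psi$ over the grid cell containing $t$.

We have $e^{2\psi_t}\Psi_{\bar t}\le e^{2\psi_t}\Psi_t+\Psi_t^{\Delta t}$. In addition,
$$\Lambda(\lambda)=\max_{0\le\alpha<1}\Big\{\frac{\alpha\lambda^2}2+\frac n2\log(1-\alpha)\Big\},$$
and the choice $\alpha=\varepsilon^2$ shows that $\lambda_0$ is smaller than the second factor of (15). Thus (12) with $\omega=0$ is a strictly smaller PRT, for every $t$, $\varepsilon$ and grid. The same holds against the constant-rate formula in [4, Remark 4], whose first factor is $\varsigma\big(\sqrt{1-e^{2ct}}+\sqrt{e^{2|c|\Delta t}-1}\big)$.

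*b) An unbounded gain over every PRT.* The linear system $d\zeta=c_t\zeta\,dt+\bar\sigma_t\,dW$ is admissible. Considering one of its coordinates at one time shows that any PRT valid for the admissible class has radius at least $e^{\psi_t}\sqrt{\Psi_t}\,\Phi^{-1}(1-\delta)$ at each $t$.

Now take $c=-1$, a constant $\bar\sigma$, $\Delta t=1$, $\tau=\lceil\log(1/\delta)\rceil$, $T=\tau+1$ and $\varphi=\lozenge_{[1,T]}\pi$. Every such PRT erodes $\pi$ by at least $0.9\,\varsigma\,\Phi^{-1}(1-\delta)$ throughout $[1,T]$, and this diverges as $\delta\to0$. By (13), Corollary 1 accepts any plan that keeps a margin of $3\varsigma(\sqrt n+3)$ on $[1,T]$, independently of $\delta$.

*c) A numerical instance.* Let $n=4$, $c=-1$, $T=8$ and $\delta=10^{-3}$. The table lists approximate radii at time $T$, each computed with the full risk budget.

| Erosion rule | Radius |
|---|---|
| [4, Remark 4], with $\varepsilon$ and $\Delta t$ tuned | $7.2\,\varsigma$ |
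| Corollary 1, $\Delta t=0.025$, $\tau=0$ | $6.4\,\varsigma$ |
| Corollary 1, $\Delta t=0.025$, $\tau=2$ | $4.8\,\varsigma$ |

At this risk level, the constant 20 makes Theorem 3 more conservative than all three entries. Its role is to locate the best possible margin for all formulas, with an error that stays bounded as $n$, $T$ and $1/\delta$ grow.

## VII. Conclusion

Under a contraction bound and a bound on the noise covariance, one scalar diffusion determines the worst-case risk of every bounded-horizon negation-free STL formula, up to a universal additive shift of the margins. Deterministic tubes do not have this property, and dwell-time erosion recovers part of the difference with explicit constants.

The optimality statement concerns certificates based on margins. Knowledge of a particular drift or of the directions of the obstacles may permit less erosion. Our results address the STL chance constraint and do not enforce bounds on the feedback input. Reducing the constant in Theorem 1 and treating state-dependent metrics are left for future work.
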